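# Densely Convex Sets: How Far the Calculus of Near Convexity Extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether near convexity is needed for the relative interior calculus and the duality theory of nearly convex sets, functions, and set-valued mappings. We show that it is not, and we find the exact limit. Consider the classes of sets that contain the convex sets, are closed under products, affine images, and qualified intersections, and obey both the relative interior rule and the support function rule. There is a largest such class. Its members, which we call densely convex, have an intrinsic description and include convex sets with an analytic variety removed. The formulas for subgradients and Fenchel conjugates of optimal value functions hold for densely convex data under unchanged qualification conditions. We also characterize the constraint sets for which the Lagrange duality theorem is valid. If either rule is dropped, then no largest class exists, but the semialgebraic sets that can occur are described exactly by conditions on line segments.

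## 1 Introduction

Much of finite-dimensional convex analysis follows from a few rules for sets. Relative interiors commute with linear images. When two relative interiors meet, the relative interior and the support function of the intersection can be computed from those of the two sets. These rules remain true for *nearly convex* sets, that is, sets lying between a convex set and its closure. This notion goes back to the work of Minty and Rockafellar on monotone operators [11, 15].

The calculus of nearly convex sets was developed in [1, 4, 12] and carried over to set-valued mappings in [13]. Boţ, Kassay, and Wanka [4] proved strong duality theorems for nearly convex programs. Huy, Nam, and Yen [7] obtained relative interior formulas for images, sums, and compositions, formulas for subgradients and conjugates of optimal value functions, and Lagrange duality with set-valued constraints. Recently, Thieu and Yen [16] derived optimality conditions by passing to an associated convex problem. In all of these works near convexity is a sufficient condition, and nonconvexity is confined to the relative boundary.

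In this paper, we study the converse question: *for which sets are the theorems of [7] true, with the same qualification conditions?* Our main result, Theorem 4.1, shows that the relative interior rule and the support function rule together single out one largest class. It is strictly larger than the class of nearly convex sets. For instance, it admits the constraint that a matrix has rank at least $r$. Theorem 6.3 characterizes the sets $\Theta$ for which the Lagrange duality theorem [7, Theorem 7.3] holds. Theorem 7.3 shows that neither rule alone has a largest class, while Theorem 7.2 settles each rule separately for semialgebraic sets.

Related conditions on line segments have appeared for other purposes. These include the segment-dense sets of Luc [10], the self segment-dense sets of László and Viorel [9], the essentially convex sets of Bodirsky, Jonsson, and von Oertzen [3], and the pointwise near convexity of Ho [6]. Our conditions differ in that one endpoint may lie outside the set, and Example 7.4 shows that this matters. The reduction of optimal value functions to rules for sets in Section 5 is that of [7].

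The rest of the paper is arranged as follows. Section 2 collects preliminaries and states the two rules. Section 3 introduces densely convex sets and develops their calculus, and Section 4 proves that they form the largest class. Sections 5 and 6 deal with optimal value functions and duality. Section 7 treats the two rules separately.

We follow the terminology of [14]. The affine hull, convex hull, and closure of $\Omega\subset\mathbb R^n$ are denoted by $\operatorname{aff}\Omega$, $\operatorname{co}\Omega$, and $\overline\Omega$. The relative interior $\operatorname{ri}\Omega$ is the interior of $\Omega$ in $\operatorname{aff}\Omega$, and we put
$$\widehat\Omega=\operatorname{ri}(\operatorname{co}\Omega).$$
The symbols $\sigma_\Omega$ and $\square$ stand for the support function and the infimal convolution. A set-valued mapping is called convex or polyhedral if its graph is a nonempty convex set or a nonempty convex polyhedron.

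## 2 Preliminaries on Relative Interiors and Admissible Classes

This section recalls the facts from convex analysis that we need and makes our question precise. The first theorem is classical; see [14, Theorems 6.1–6.3, 6.5, 6.6, 6.8, and Corollary 16.4.1].

**Theorem 2.1.** *Let $C,C_1,C_2$ be nonempty convex sets.*

(a) *We have $\operatorname{ri}\overline C=\operatorname{ri}C\ne\emptyset$. If $a\in\overline C$, $b\in\operatorname{ri}C$, and $0<t\le1$, then $(1-t)a+tb\in\operatorname{ri}C$.*

(b) *We have $\operatorname{ri}A(C)=A(\operatorname{ri}C)$ for every affine mapping $A$.*

(c) *If $\operatorname{ri}C_1\cap\operatorname{ri}C_2\neq\emptyset$, then $\operatorname{ri}(C_1\cap C_2)=\operatorname{ri}C_1\cap\operatorname{ri}C_2$ and $\sigma_{C_1\cap C_2}=\sigma_{C_1}\square\,\sigma_{C_2}$, with the infimum attained.*

(d) *If $F$ is a convex set-valued mapping, then*
$$\operatorname{ri}(\operatorname{gph}F)=\{(x,y)\mid x\in\operatorname{ri}(\operatorname{dom}F),\ y\in\operatorname{ri}F(x)\}.\tag{2.1}$$

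By (a), a nonempty set $\Omega$ is nearly convex if and only if $\widehat\Omega\subset\Omega$, and then $\operatorname{ri}\Omega=\widehat\Omega$. We call a pair $\Omega_1,\Omega_2\subset\mathbb R^n$ *qualified* if $\operatorname{ri}\Omega_1\cap\operatorname{ri}\Omega_2\ne\emptyset$. The lemma below records what is true without any convexity.

**Lemma 2.2.** *The following assertions hold for arbitrary nonempty sets.*

(a) *We have $\operatorname{ri}\Omega\subset\widehat\Omega$, and the operations $\Omega\mapsto\operatorname{ri}\Omega$ and $\Omega\mapsto\widehat\Omega$ commute with products.*

(b) *If $A$ is affine, then $A(\operatorname{ri}\Omega)\subset\operatorname{ri}A(\Omega)$ and $\widehat{A(\Omega)}=A(\widehat\Omega)$.*

(c) *If $\Omega_1,\Omega_2$ is a qualified pair, then*
$$\operatorname{ri}\Omega_1\cap\operatorname{ri}\Omega_2\subset\operatorname{ri}(\Omega_1\cap\Omega_2)\quad\text{and}\quad\widehat{\Omega_1\cap\Omega_2}\subset\widehat\Omega_1\cap\widehat\Omega_2.$$

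**Proof.** Assertion (a) follows from the definitions. For (b), use Theorem 2.1(b) and the fact that $A$ is an open mapping from $\operatorname{aff}\Omega$ onto $\operatorname{aff}A(\Omega)$.

In (c), the set $\operatorname{ri}\Omega_1\cap\operatorname{ri}\Omega_2$ is nonempty and open in $\operatorname{aff}\Omega_1\cap\operatorname{aff}\Omega_2$. Hence the latter is the affine hull of both $\Omega_1\cap\Omega_2$ and $\operatorname{co}\Omega_1\cap\operatorname{co}\Omega_2$. The two inclusions now follow, the second by Theorem 2.1(c). $\square$

**Definition 2.3.** A class $\mathcal C$ of subsets of Euclidean spaces is *admissible* if

- it contains all nonempty convex sets;
- each of its members has nonempty relative interior;
- it is closed under products, affine images, and intersections of qualified pairs.

Such a class obeys the *relative interior rule* if
$$\operatorname{ri}A(\Omega)=A(\operatorname{ri}\Omega),\qquad\operatorname{ri}(\Omega_1\cap\Omega_2)=\operatorname{ri}\Omega_1\cap\operatorname{ri}\Omega_2\tag{R}$$
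for all $\Omega\in\mathcal C$, all affine $A$, and all qualified pairs in $\mathcal C$. It obeys the *support function rule* if
$$\sigma_{\Omega_1\cap\Omega_2}=\sigma_{\Omega_1}\square\,\sigma_{\Omega_2}\tag{S}$$
for all qualified pairs in $\mathcal C$.

The nonempty nearly convex sets form an admissible class obeying both rules [7, Theorems 2.2 and 6.1].

We will also consider the image formula of [7, Theorem 3.1]. We say that $\Omega$ *satisfies the image formula* for $F\colon\mathbb R^n\rightrightarrows\mathbb R^p$ if
$$\operatorname{ri}F(\Omega)=\bigcup_{x\in\operatorname{ri}\Omega\,\cap\,\operatorname{ri}(\operatorname{dom}F)}\operatorname{ri}F(x)\quad\text{whenever}\quad\operatorname{ri}\Omega\cap\operatorname{ri}(\operatorname{dom}F)\neq\emptyset.\tag{2.2}$$
The next lemma draws one consequence from each rule.

**Lemma 2.4.** (a) *Every member $\Omega$ of an admissible class obeying* (R) *satisfies* (2.2) *for all convex $F$.*

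(b) *Suppose that* (S) *holds for every qualified pair $\Omega,C$ in which $C$ is a closed segment. Then*
$$L\cap\Omega\ \text{ is dense in }\ L\cap\operatorname{co}\Omega\ \text{ for every affine set }L\text{ that meets }\operatorname{ri}\Omega.\tag{2.3}$$

**Proof.** (a) The set $F(\Omega)$ is the projection of $\operatorname{gph}F\cap(\Omega\times\mathbb R^p)$ onto $\mathbb R^p$. This pair is qualified by (2.1). Applying (R) and then (2.1) gives (2.2).

(b) Take $u\in L\cap\operatorname{ri}\Omega$ and $b\in L\cap\operatorname{co}\Omega$ with $b\ne u$. Put $C=[2u-b,b]\subset L$ and $v=b-u$. The pair $\Omega,C$ is qualified. Since $b\in\operatorname{co}\Omega\cap C$, we have
$$\sigma_{\Omega\cap C}(v)=(\sigma_\Omega\square\,\sigma_C)(v)\ge\langle v,b\rangle.$$
The point $b$ is the only maximizer of $\langle v,\cdot\rangle$ on $C$, so $b\in\overline{\Omega\cap C}$. $\square$

## 3 Relative Interior Calculus under Dense Convexity

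In this section, we introduce densely convex sets and prove that they obey both rules. The definition involves affine sets that continue to meet $\Omega$ after small translations.

**Definition 3.1.** An affine set $L$ *meets $\Omega$ stably* if there are $u\in\operatorname{ri}\Omega$ and $\varepsilon\in(0,1)$ such that
$$\big((1-t)L+tu\big)\cap\Omega\ne\emptyset\quad\text{for all }t\in(-\varepsilon,\varepsilon).\tag{3.1}$$
A set $\Omega$ is *densely convex* if $\operatorname{ri}\Omega\neq\emptyset$ and the following conditions hold:

- **(D1)** For all $u\in\operatorname{ri}\Omega$ and $b\in\operatorname{co}\Omega$, the set $\{t\in[0,1]\mid(1-t)u+tb\in\operatorname{ri}\Omega\}$ is dense in $[0,1]$.
- **(D2)** Every affine set that meets $\Omega$ stably also meets $\operatorname{ri}\Omega$.

A function or a set-valued mapping is *densely convex* if its epigraph or its graph, respectively, is densely convex.

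The set $(1-t)L+tu$ in (3.1) is a translate of $L$. Note also that the set in (D1) is always open in $[0,1]$, because the segment lies in $\operatorname{aff}\Omega$. Some elementary properties are collected below.

**Lemma 3.2.** *The following assertions hold.*

(a) *If $L$ meets $\Omega$ stably, then so does $L\cap\operatorname{aff}\Omega$, and $L\cap\widehat\Omega\ne\emptyset$.*

(b) *If $\Omega$ is densely convex and $L$ meets $\Omega$ stably, then $L\cap\operatorname{ri}\Omega$ is dense in $L\cap\operatorname{co}\Omega$.*

(c) *If $\Omega'$ is densely convex and $\operatorname{ri}\Omega'\subset\Omega\subset\Omega'$, then $\Omega$ is densely convex.*

(d) *Every nonempty nearly convex set is densely convex.*

**Proof.** (a) Suppose that $a=(1-t)z+tu\in\Omega$ with $z\in L$ and $|t|<\varepsilon$. Then $z=(a-tu)/(1-t)\in\operatorname{aff}\Omega$. If $t<0$, this is a convex combination with positive weight on $u$, so $z\in\widehat\Omega$ by Theorem 2.1(a).

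(b) By (D2) there is a point $u\in L\cap\operatorname{ri}\Omega$. Apply (D1) to $u$ and an arbitrary $b\in L\cap\operatorname{co}\Omega$.

(c) The two sets have the same affine hull and the same relative interior. Moreover, $\operatorname{co}\Omega\subset\operatorname{co}\Omega'$, and an affine set that meets $\Omega$ stably also meets $\Omega'$ stably.

(d) Here $\operatorname{ri}\Omega=\widehat\Omega$. Thus (D1) follows from Theorem 2.1(a), and (D2) follows from (a). $\square$

The next theorem covers intersections, products, and inverse images at once.

**Theorem 3.3.** *For $i=1,2$, let $\Omega_i\subset\mathbb R^{n_i}$ be densely convex and let $T_i\colon\mathbb R^n\to\mathbb R^{n_i}$ be affine. Suppose that*
$$W=T_1^{-1}(\operatorname{ri}\Omega_1)\cap T_2^{-1}(\operatorname{ri}\Omega_2)\neq\emptyset.$$
*Then $\Omega=T_1^{-1}(\Omega_1)\cap T_2^{-1}(\Omega_2)$ is densely convex and $\operatorname{ri}\Omega=W$.*

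**Proof.** Let $M=T_1^{-1}(\operatorname{aff}\Omega_1)\cap T_2^{-1}(\operatorname{aff}\Omega_2)$. The set $W$ is open in $M$ and $W\subset\Omega\subset M$. Hence $\operatorname{aff}\Omega=M$ and $W\subset\operatorname{ri}\Omega$.

Conversely, take $x\in\operatorname{ri}\Omega$ and $w\in W$. Since $(1-t)x+tw\in\Omega$ for small $|t|$, the singleton $\{T_ix\}$ meets $\Omega_i$ stably. By (D2), $T_ix\in\operatorname{ri}\Omega_i$. This proves that $\operatorname{ri}\Omega=W$.

To check (D1), take $u\in W$ and $b\in\operatorname{co}\Omega$. Since $T_ib\in\operatorname{co}\Omega_i$, each of the two sets
$$\{t\in[0,1]\mid(1-t)T_iu+tT_ib\in\operatorname{ri}\Omega_i\},\qquad i=1,2,$$
is open and dense in $[0,1]$. So is their intersection.

To check (D2), let $L$ meet $\Omega$ stably, with $u\in W$ in (3.1). By Lemma 3.2(a) we may assume that $L\subset M$, and $V=L\cap\widehat\Omega$ is then nonempty and open in $L$. Applying $T_i$ to (3.1) shows that $T_i(L)$ meets $\Omega_i$ stably.

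If $O\subset V$ is nonempty and open in $L$, then $T_i(O)$ is open in $T_i(L)$ and contained in $\operatorname{co}\Omega_i$. By Lemma 3.2(b), $T_i(O)$ meets $\operatorname{ri}\Omega_i$. Thus $V\cap T_i^{-1}(\operatorname{ri}\Omega_i)$ is dense in $V$. It is also open in $V$, because $T_i(L)\subset\operatorname{aff}\Omega_i$. These two open dense sets have a common point, which belongs to $L\cap W$. $\square$

We now turn to affine images.

**Theorem 3.4.** *If $\Omega$ is densely convex and $A$ is affine, then $A(\Omega)$ is densely convex and $\operatorname{ri}A(\Omega)=A(\operatorname{ri}\Omega)$.*

**Proof.** We first claim the following. If $u\in\operatorname{ri}\Omega$ and $L'$ is an affine set such that $(1-t)L'+tAu$ meets $A(\Omega)$ for all small $|t|$, then $L'$ meets $A(\operatorname{ri}\Omega)$.

Indeed, choose $x_t\in\Omega$ with $Ax_t\in(1-t)L'+tAu$. Then $(x_t-tu)/(1-t)$ belongs to $L=A^{-1}(L')$. Thus $L$ meets $\Omega$ stably, and (D2) proves the claim.

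For $y\in\operatorname{ri}A(\Omega)$, the claim applies to $L'=\{y\}$ and any $u\in\operatorname{ri}\Omega$. Together with Lemma 2.2(b), this gives $\operatorname{ri}A(\Omega)=A(\operatorname{ri}\Omega)$. The claim is then exactly (D2) for $A(\Omega)$. Finally, (D1) follows by lifting the two endpoints to $\operatorname{ri}\Omega$ and $\operatorname{co}\Omega$. $\square$

The theorem below extends [7, Theorem 6.1].

**Theorem 3.5.** *Formula* (S) *holds, with the infimum attained, for every qualified pair of densely convex sets.*

**Proof.** Fix $u\in\operatorname{ri}\Omega_1\cap\operatorname{ri}\Omega_2$ and take any $b\in\operatorname{co}\Omega_1\cap\operatorname{co}\Omega_2$. Intersecting the two open dense sets given by (D1), we get $b\in\overline{\Omega_1\cap\Omega_2}$. Hence $\sigma_{\Omega_1\cap\Omega_2}=\sigma_{\operatorname{co}\Omega_1\cap\operatorname{co}\Omega_2}$. It remains to apply Theorem 2.1(c) to the convex hulls. $\square$

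As a corollary, we extend the graph formula of [13] and the image formula of [7].

**Corollary 3.6.** *Let $F\colon\mathbb R^n\rightrightarrows\mathbb R^p$ and $\Omega\subset\mathbb R^n$ be densely convex. Then* (2.1) *and* (2.2) *hold. Under the qualification condition in* (2.2), *the set $F(\Omega)$ is densely convex.*

**Proof.** By Theorem 3.4, $\operatorname{ri}(\operatorname{dom}F)$ is the projection of $\operatorname{ri}(\operatorname{gph}F)$. For $x$ in this set, Theorem 3.3 applied to the mapping $y\mapsto(x,y)$ gives
$$\operatorname{ri}F(x)=\{y\mid(x,y)\in\operatorname{ri}(\operatorname{gph}F)\}.$$
This is (2.1). The other assertions follow from Theorems 3.3 and 3.4, applied to the projection of $\operatorname{gph}F\cap(\Omega\times\mathbb R^p)$. $\square$

The following examples show how far dense convexity goes beyond near convexity.

**Example 3.7.** (a) Let $N\subset\mathbb R^n$ be nearly convex, and let $\pi\colon\mathbb R^n\to\mathbb R$ be real analytic and not identically zero on $N$. Then
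$$\{x\in N\mid\pi(x)\ne0\}$$
is densely convex. Indeed, the open set $\{\pi\ne0\}$ satisfies (D2) by taking $t=0$ in (3.1). It satisfies (D1) because $\pi$ has finitely many zeros on any segment starting in it. It meets $\operatorname{ri}N$, so Theorem 3.3 applies.

In particular, the matrices of rank at least $r$ in a nearly convex set of matrices form a densely convex set, provided that there is one. Here $\pi$ is the sum of the squares of the minors of order $r$.

(b) Every open dense set $O\subset\mathbb R$ is densely convex, and hence so is $O^n$. Thus a densely convex set can be dense in $\mathbb R^n$ and have arbitrarily small Lebesgue measure.

(c) The set $\Omega=\mathbb R\setminus\{\pm1/k\mid k=1,2,\dots\}$ is densely convex. Its only point outside $\operatorname{ri}\Omega$ is $0$, and $\{0\}$ does not meet $\Omega$ stably.

(d) The set $\{x\in\mathbb R^2\mid x_2\ne0\}\cup\{(0,0)\}$ satisfies (D1). It violates (D2) on the line $x_2=0$.

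## 4 Maximality of Dense Convexity

This section shows that the calculus of Section 3 cannot be extended any further. In fact, a set that is not densely convex already fails a test with polyhedral data.

We will use the following construction twice. Let $L$ be an affine set and $u\notin L$. Put $M=\operatorname{aff}(L\cup\{u\})$, and let $\ell\colon M\to\mathbb R$ be the affine function with $\ell=0$ on $L$ and $\ell(u)=1$. Define the polyhedral mapping
$$F_{L,u}(x)=\begin{cases}\{\ell(x)\}&\text{if }x\in M,\\ \emptyset&\text{otherwise.}\end{cases}\tag{4.1}$$
Condition (3.1) says precisely that $(-\varepsilon,\varepsilon)\subset F_{L,u}(\Omega)$.

We are ready to state the main result of the paper.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^n$ have nonempty relative interior. The following assertions are equivalent:*

(a) *$\Omega$ is densely convex.*

(b) *$\Omega$ belongs to some admissible class obeying* (R) *and* (S).

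(c) *$\Omega$ satisfies* (2.2) *for all polyhedral $F$, and* (S) *holds for every qualified pair $\Omega,C$ in which $C$ is a closed segment.*

*Moreover, the densely convex sets form an admissible class obeying* (R) *and* (S). *It is therefore the largest such class.*

**Proof.** Lemma 3.2(d) and Theorems 3.3–3.5 show that the densely convex sets form an admissible class obeying both rules. This proves (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) follows from Lemma 2.4(a).

Assume (c). To prove (D2), let $L$ meet $\Omega$ stably, with $u$ as in (3.1). If $u\in L$, there is nothing to prove. Otherwise, $u\in\operatorname{ri}\Omega\cap\operatorname{ri}(\operatorname{dom}F_{L,u})$ and $0\in\operatorname{ri}F_{L,u}(\Omega)$. By (2.2), there is $x\in M\cap\operatorname{ri}\Omega$ with $\ell(x)=0$. This means that $x\in L\cap\operatorname{ri}\Omega$.

To prove (D1), take $u\in\operatorname{ri}\Omega$ and $b\in\operatorname{co}\Omega$ with $b\ne u$, and let $\Lambda$ be the line through them. For $\eta>0$, define
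$$F(x)=\begin{cases}x+[-\eta,\eta](b-u)&\text{if }x\in\Lambda,\\ \emptyset&\text{otherwise.}\end{cases}$$
By Lemma 2.4(b), $[u,b]\subset\overline{\Lambda\cap\Omega}$. Hence $[u,b]\subset\operatorname{ri}F(\Omega)$. Formula (2.2) now shows that every point of $[u,b]$ is within distance $\eta\|b-u\|$ of $\Lambda\cap\operatorname{ri}\Omega$. Since $\eta$ is arbitrary, (D1) follows. $\square$

The corollary below locates near convexity and convexity inside this class.

**Corollary 4.2.** *Let $\Omega$ belong to an admissible class obeying* (R) *and* (S). *Then $\overline\Omega$ is convex. In addition, $\Omega$ is nearly convex if and only if $\operatorname{ri}\Omega$ is convex.*

**Proof.** By Theorem 4.1 and (D1), we have $\operatorname{ri}\Omega\subset\Omega\subset\operatorname{co}\Omega\subset\overline{\operatorname{ri}\Omega}$. Both assertions follow, since a nearly convex set has the convex relative interior $\widehat\Omega$. $\square$

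## 5 Optimal Value Functions under Dense Convexity

In this section, we extend the results of [7] on the optimal value function
$$\mu(x)=\inf\{f(x,y)\mid y\in F(x)\},\qquad x\in\mathbb R^n,\tag{5.1}$$
where $f\colon\mathbb R^n\times\mathbb R^p\to[-\infty,\infty]$ and $F\colon\mathbb R^n\rightrightarrows\mathbb R^p$.

We begin with a description of densely convex functions. The strict epigraph of $\varphi$ is $\operatorname{epi}_s\varphi=\{(x,\lambda)\mid\varphi(x)<\lambda\}$.

**Proposition 5.1.** *Let $\varphi\colon\mathbb R^n\to[-\infty,\infty]$, and let $\operatorname{epi}_s\varphi\subset Q\subset\operatorname{epi}\varphi$. The following assertions are equivalent:*

(a) *$Q$ is densely convex.*

(b) *The set $\operatorname{dom}\varphi$ is densely convex, and there is a convex function $g\le\varphi$ with $\operatorname{dom}g=\operatorname{co}(\operatorname{dom}\varphi)$ and $g=\varphi$ on $\operatorname{ri}(\operatorname{dom}\varphi)$.*

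*In particular, $Q$ is densely convex if and only if $\varphi$ is.*

**Proof.** Assume (a). The set $\operatorname{dom}\varphi$ is the projection of $Q$, so it is densely convex. The function
$$g(x)=\inf\{\lambda\mid(x,\lambda)\in\operatorname{co}Q\}$$
is a convex minorant of $\varphi$ with the required domain. Let $x\in\operatorname{ri}(\operatorname{dom}\varphi)$. By Theorem 3.4, the vertical line over $x$ meets $\operatorname{ri}Q$. By (D1), every $(x,\lambda)\in\operatorname{co}Q$ is a limit of points of $Q$ on this line. Hence $\varphi(x)\le g(x)$.

Assume (b), and put $Q'=\operatorname{epi}g\cap(\operatorname{dom}\varphi\times\mathbb R)$. By (2.1),
$$\operatorname{ri}(\operatorname{epi}g)=\{(x,\lambda)\mid x\in\operatorname{ri}(\operatorname{dom}g),\ g(x)<\lambda\}.$$
Since $\operatorname{ri}(\operatorname{dom}\varphi)\subset\operatorname{ri}(\operatorname{dom}g)$, Theorem 3.3 shows that $Q'$ is densely convex and
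$$\operatorname{ri}Q'=\{(x,\lambda)\mid x\in\operatorname{ri}(\operatorname{dom}\varphi),\ \varphi(x)<\lambda\}\subset Q\subset Q'.$$
Lemma 3.2(c) gives (a). The last assertion holds because (b) does not depend on $Q$. $\square$

As in [7], we write $F^*=\sigma_{\operatorname{gph}F}$. The subdifferential $\partial$ is defined by the global subgradient inequality. For $(\bar x,\bar y)\in\operatorname{gph}F$, the coderivative is given by
$$D^*F(\bar x,\bar y)(v)=\{w\mid\langle w,x-\bar x\rangle-\langle v,y-\bar y\rangle\le0\ \text{ for all }(x,y)\in\operatorname{gph}F\}.$$
The next theorem extends [7, Theorems 5.2, 5.3, and 6.3].

**Theorem 5.2.** *Let $f$ be proper and densely convex, and let $F$ be densely convex. Suppose that*
$$\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{gph}F)\ne\emptyset.\tag{5.2}$$
*Then the function $\mu$ in* (5.1) *is densely convex, and*
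$$\mu^*(w)=\min_{u\in\mathbb R^n,\ v\in\mathbb R^p}\big[f^*(u,v)+F^*(w-u,-v)\big]\quad\text{for all }w\in\mathbb R^n.\tag{5.3}$$
*If $\bar y\in F(\bar x)$ and $f(\bar x,\bar y)=\mu(\bar x)\in\mathbb R$, then*
$$\partial\mu(\bar x)=\bigcup_{(u,v)\in\partial f(\bar x,\bar y)}\big[u+D^*F(\bar x,\bar y)(v)\big].\tag{5.4}$$

**Proof.** The sets $\Omega_1=\operatorname{epi}f$ and $\Omega_2=\operatorname{gph}F\times\mathbb R$ are densely convex. By Theorem 3.4, $\operatorname{ri}(\operatorname{dom}f)$ is the projection of $\operatorname{ri}\Omega_1$. Thus the pair is qualified by (5.2).

The image $Q$ of $\Omega_1\cap\Omega_2$ under $(x,y,\lambda)\mapsto(x,\lambda)$ is therefore densely convex. It satisfies $\operatorname{epi}_s\mu\subset Q\subset\operatorname{epi}\mu$, so $\mu$ is densely convex by Proposition 5.1.

Next, $\mu^*(w)=\sigma_{\Omega_1\cap\Omega_2}(w,0,-1)$ and $\sigma_{\Omega_1}(u,v,-1)=f^*(u,v)$. Moreover, $\sigma_{\Omega_2}(w',v',\gamma)$ equals $F^*(w',v')$ if $\gamma=0$ and equals $\infty$ otherwise. Hence (5.3) follows from Theorem 3.5.

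Finally, $w\in\partial\mu(\bar x)$ if and only if $\mu^*(w)+\mu(\bar x)\le\langle w,\bar x\rangle$. By (5.3), this holds if and only if there are $u,v$ such that
$$\big[f^*(u,v)+f(\bar x,\bar y)-\langle u,\bar x\rangle-\langle v,\bar y\rangle\big]+\big[F^*(w-u,-v)-\langle w-u,\bar x\rangle+\langle v,\bar y\rangle\big]\le0.$$
Both brackets are nonnegative. The first vanishes exactly when $(u,v)\in\partial f(\bar x,\bar y)$, and the second exactly when $w-u\in D^*F(\bar x,\bar y)(v)$. This proves (5.4). $\square$

## 6 Duality Theory and Its Converse

In this section, we first obtain strong duality for densely convex data. We then determine all constraint sets for which the Lagrange duality theorem holds.

We use the fact that a convex function which is finite at a relative interior point of its domain has a subgradient there [14, Theorems 7.2 and 23.4]. The two corollaries below extend [7, Corollary 7.2] and [4, Theorem 4.6].

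**Corollary 6.1.** *Let $f$ be a proper densely convex function on $\mathbb R^n\times\mathbb R^p$. If $0$ lies in the relative interior of the projection of $\operatorname{dom}f$ onto $\mathbb R^p$, then*
$$\inf_xf(x,0)=\max_{y^*}\,[-f^*(0,y^*)].$$

**Proof.** The inequality $\ge$ is weak duality. By Theorem 5.2, $\mu(y)=\inf_xf(x,y)$ is densely convex. Let $g$ be the minorant of $\mu$ from Proposition 5.1. Then $0\in\operatorname{ri}(\operatorname{dom}g)$ and $g(0)=\mu(0)$.

If $\mu(0)=-\infty$, we are done. Otherwise, take $y^*\in\partial g(0)$. Then $f(x,y)\ge\mu(0)+\langle y^*,y\rangle$ for all $(x,y)$, so $-f^*(0,y^*)\ge\mu(0)$. $\square$

**Corollary 6.2.** *Let $g_1,g_2$ be proper densely convex functions, and let $A$ be a linear mapping with $A(\operatorname{ri}(\operatorname{dom}g_1))\cap\operatorname{ri}(\operatorname{dom}g_2)\ne\emptyset$. Then*
$$\inf_x\,[g_1(x)+g_2(Ax)]=\max_v\,[-g_1^*(-A^Tv)-g_2^*(v)].$$

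**Proof.** The function $f(x,y)=g_1(x)+g_2(y)$ is densely convex, since its epigraph is a linear image of $\operatorname{epi}g_1\times\operatorname{epi}g_2$. Apply (5.3) with $F(x)=\{Ax\}$ and $w=0$. $\square$

Now let $\Theta\subset\mathbb R^n$, let $\phi$ be a proper function on $\mathbb R^n$, and let $G\colon\mathbb R^n\rightrightarrows\mathbb R^q$. The primal and dual values considered in [7] are
$$\mathcal V=\inf\{\phi(x)\mid x\in\Theta,\ 0\in G(x)\},\qquad\mathcal V_d=\sup_{y^*\in\mathbb R^q}h(y^*),$$
where
$$h(y^*)=\inf\{\phi(x)-\langle y^*,y\rangle\mid x\in\Theta,\ y\in G(x)\}.$$
Always $\mathcal V_d\le\mathcal V$. According to [7, Theorem 7.3], equality holds for nearly convex $\phi$, $G$, and $\Theta$ under the condition
$$\operatorname{ri}(\operatorname{dom}\phi)\cap\operatorname{ri}(\operatorname{dom}G)\cap\operatorname{ri}\Theta\ne\emptyset\quad\text{and}\quad0\in\operatorname{ri}G(\Theta\cap\operatorname{dom}\phi).\tag{6.1}$$
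The theorem below gives the exact requirement on $\Theta$. By Lemma 3.2(b), every densely convex set meets it.

**Theorem 6.3.** *Let $\Theta\subset\mathbb R^n$ have nonempty relative interior. The following assertions are equivalent:*

(a) *$\mathcal V=\mathcal V_d$ whenever $\phi$ is a finite polyhedral convex function, $G$ is polyhedral, and* (6.1) *holds.*

(b) *$L\cap\Theta$ is dense in $L\cap\operatorname{co}\Theta$ for every affine set $L$ that meets $\Theta$ stably.*

(c) *$\mathcal V=\mathcal V_d$, and the dual supremum is attained, whenever $\phi$ is proper and densely convex, $G$ is densely convex, and* (6.1) *holds.*

**Proof.** The implication (c)$\Rightarrow$(a) is clear.

(a)$\Rightarrow$(b). We first show that $\Theta$ satisfies (2.3). Take $u\in\operatorname{ri}\Theta$ and $b\in\operatorname{co}\Theta$ with $b\neq u$, and put
$$C=[2u-b,b],\qquad G(x)=x-C,\qquad\phi(x)=\langle u-b,x\rangle.$$
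Condition (6.1) holds because $0\in\operatorname{ri}\Theta-\operatorname{ri}C\subset\operatorname{ri}(\Theta-C)$. Since $b\in C\cap\operatorname{co}\Theta$, we have
$$h(y^*)\le\inf_{x\in\Theta}\,[\phi(x)-\langle y^*,x-b\rangle]\le\phi(b)\quad\text{for all }y^*.$$
By (a), $\inf_{\Theta\cap C}\phi\le\phi(b)$. As $b$ is the only minimizer of $\phi$ on $C$, we get $b\in\overline{\Theta\cap C}$. This proves (2.3).

Now let $L$ meet $\Theta$ stably, with $u$ as in (3.1), and let $b\in L\cap\operatorname{co}\Theta$. By (2.3) we may assume that $u\notin L$. Take $G=F_{L,u}$ from (4.1) and $\phi(x)=\|x-b\|_1$. Then (6.1) holds.

By (2.3), $b\in\overline{M\cap\Theta}$, and $\ell(b)=0$. Hence
$$h(y^*)=\inf_{x\in M\cap\Theta}\big[\|x-b\|_1-y^*\ell(x)\big]\le0\quad\text{for all }y^*.$$
By (a), $\inf_{x\in L\cap\Theta}\|x-b\|_1=0$, which proves (b).

(b)$\Rightarrow$(c). Write $P(x,y,\lambda)=x$, and define
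$$E=\{(x,y,\lambda)\mid y\in G(x),\ \phi(x)\le\lambda\},\qquad E_0=E\cap P^{-1}(\Theta),\qquad D=\operatorname{co}E\cap P^{-1}(\operatorname{co}\Theta).$$
Take $\hat x$ in the first intersection in (6.1). By Theorem 3.4, there are $\hat y$ and $\hat\lambda$ with $(\hat x,\hat y)\in\operatorname{ri}(\operatorname{gph}G)$ and $(\hat x,\hat\lambda)\in\operatorname{ri}(\operatorname{epi}\phi)$. By Theorem 3.3, $E$ is densely convex and $u=(\hat x,\hat y,\hat\lambda)\in\operatorname{ri}E$.

Let $H=\operatorname{aff}E\cap P^{-1}(\operatorname{aff}\Theta)$. A neighborhood of $u$ in $H$ lies in $E_0$, and $E_0\subset D\subset H$. Thus $\operatorname{aff}E_0=\operatorname{aff}D=H$ and $u\in\operatorname{ri}D$.

Consider the convex function
$$m(y)=\inf\{\lambda\mid(x,y,\lambda)\in D\text{ for some }x\}.$$
The sets $G(\Theta\cap\operatorname{dom}\phi)$ and $\operatorname{dom}m$ are the projections of $E_0$ and $D$ onto $\mathbb R^q$, so they have the same affine hull. Hence $0\in\operatorname{ri}(\operatorname{dom}m)$ by (6.1).

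We claim that $\mathcal V=m(0)$. Put $\Lambda=\{(x,y,\lambda)\in H\mid y=0\}$. By (6.1), for all small $|t|$ there is a point $z_t\in E_0$ whose second component is $t\hat y$. Then $z_t\in(1-t)\Lambda+tu$. Consequently, $\Lambda$ meets both $E$ and $D$ stably, and $P(\Lambda)$ meets $\Theta$ stably.

By Lemma 3.2, $V=\Lambda\cap\operatorname{ri}D$ is nonempty and dense in $\Lambda\cap D$. It is also open in $\Lambda$. Let $O\subset V$ be nonempty and open in $\Lambda$. By Lemma 3.2(b) applied to $E$, the set $O'=O\cap\operatorname{ri}E$ is nonempty and open in $\Lambda$. Then $P(O')$ is open in $P(\Lambda)$ and contained in $\operatorname{co}\Theta$, so it meets $\Theta$ by (b). Thus $O$ meets $E_0$. We conclude that $\Lambda\cap E_0$ is dense in $\Lambda\cap D$, which proves the claim.

If $m(0)=-\infty$, then $\mathcal V=h(y^*)=-\infty$ for all $y^*$. Otherwise, take $y^*\in\partial m(0)$. For $x\in\Theta$ and $y\in G(x)$ we have
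$$\phi(x)\ge m(y)\ge m(0)+\langle y^*,y\rangle.$$
Hence $h(y^*)\ge m(0)=\mathcal V$. $\square$

## 7 The Two Rules Taken Separately

This section examines what each of the rules (R) and (S) requires by itself. For $a\in\Omega$ and $b\in\widehat\Omega$, possibly equal, we write
$$x_t=(1-t)a+tb,\qquad0<t\le1.$$
Near convexity means that $x_t\in\operatorname{ri}\Omega$ for all such $a$, $b$, and $t$. We weaken the words "for all $t$" by means of a filter $\mathcal F$ on $(0,1]$ with $\emptyset\notin\mathcal F$. Among the sets with nonempty relative interior, define
$$\mathcal R_{\mathcal F}=\big\{\Omega\ \big|\ \{t\mid x_t\in\operatorname{ri}\Omega\}\in\mathcal F\text{ for all }a\in\Omega,\ b\in\widehat\Omega\big\},$$
$$\mathcal S_{\mathcal F}=\big\{\Omega\ \big|\ \{t\mid x_t\in\Omega\}\in\mathcal F\text{ for all }a\in\Omega,\ b\in\widehat\Omega\big\}.$$

**Proposition 7.1.** *Both classes are admissible, and $\mathcal R_{\mathcal F}$ obeys* (R). *If every member of $\mathcal F$ is dense in $(0,1]$, then $\mathcal S_{\mathcal F}$ obeys* (S).

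**Proof.** Both classes contain the nonempty convex sets by Theorem 2.1(a). They are closed under the three operations by Lemma 2.2. Indeed, for an image we lift $a$ and $b$. For a product or a qualified intersection, we intersect two members of $\mathcal F$.

Let $\Omega\in\mathcal R_{\mathcal F}$ and $y\in\operatorname{ri}A(\Omega)$. By Lemma 2.2, $y=Aa=Ab$ with $a\in\Omega$ and $b\in\widehat\Omega$. Some $x_t$ lies in $\operatorname{ri}\Omega$, and $Ax_t=y$. This gives the first formula in (R).

For a qualified pair in $\mathcal R_{\mathcal F}$, any $x\in\operatorname{ri}(\Omega_1\cap\Omega_2)$ lies in $\Omega_i\cap\widehat\Omega_i$ by Lemma 2.2. Taking $a=b=x$ gives $x\in\operatorname{ri}\Omega_i$. This proves the second formula in (R).

Finally, consider a qualified pair in $\mathcal S_{\mathcal F}$, where the members of $\mathcal F$ are dense. Fix $a\in\Omega_1\cap\Omega_2$. Every $b\in\widehat\Omega_1\cap\widehat\Omega_2$ is a limit of points $x_t\in\Omega_1\cap\Omega_2$. By Theorem 2.1, $\Omega_1\cap\Omega_2$ is then dense in $\operatorname{co}\Omega_1\cap\operatorname{co}\Omega_2$, and (S) follows. $\square$

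For semialgebraic sets, two filters already account for all possibilities. Consider the following conditions, each required for all $a\in\Omega$ and $b\in\widehat\Omega$:

- **(P1)** $x_t\in\operatorname{ri}\Omega$ for all sufficiently small $t>0$.
- **(P2)** $x_t\in\Omega$ for all but finitely many $t\in(0,1]$.
- **(P3)** $x_t\in\operatorname{ri}\Omega$ for all but finitely many $t\in(0,1]$.

We use the standard facts that complements, projections, and relative interiors of semialgebraic sets are semialgebraic, and that a semialgebraic subset of a line is a finite union of points and intervals [2, Chapter 2].

**Theorem 7.2.** *Let $\Omega$ be a semialgebraic set with nonempty relative interior.*

(a) *Condition* (P1) *holds if and only if $\Omega$ belongs to an admissible class obeying* (R), *and if and only if $\Omega$ satisfies* (2.2) *for all polyhedral $F$.*

(b) *Condition* (P2) *holds if and only if $\Omega$ belongs to an admissible class obeying* (S), *and if and only if $\Theta=\Omega$ has the equivalent properties in Theorem 6.3.*

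(c) *Condition* (P3) *holds if and only if $\Omega$ is densely convex.*

**Proof.** (a) Condition (P1) says that $\Omega\in\mathcal R_{\mathcal F}$ for the filter generated by the intervals $(0,\delta)$. By Proposition 7.1 and Lemma 2.4(a), it remains to derive (P1) from (2.2).

For $a\in\Omega$, put
$$K_a=\{d\mid a+td\in\operatorname{ri}\Omega\text{ for all small }t>0\}.$$
This set is closed under multiplication by positive numbers. By semialgebraicity, $d\in K_a$ as soon as $a+td\in\operatorname{ri}\Omega$ for arbitrarily small $t>0$. We must show that $\widehat\Omega-a\subset K_a$. This is clear if $a\in\operatorname{ri}\Omega$, so assume that $a\notin\operatorname{ri}\Omega$. In the three tests below, $F$ is empty-valued wherever it is not specified.

First, let $u\in\operatorname{ri}\Omega$, and define $F(a+t(u-a))=[t,2]$ for $t\in[0,2]$. Then $F(\Omega)=[0,2]$. By (2.2), $a+t(u-a)\in\operatorname{ri}\Omega$ for arbitrarily small $t>0$. Thus $\operatorname{ri}\Omega-a\subset K_a$. This applies to every point of $\Omega\setminus\operatorname{ri}\Omega$, so $\Omega\subset\overline{\operatorname{ri}\Omega}$. By Theorem 2.1(a), $\widehat\Omega\subset\operatorname{co}(\operatorname{ri}\Omega)$. It therefore suffices to prove that $d_1+d_2\in K_a$ for all $d_1,d_2\in K_a$.

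The vectors $d_1,d_2$ are nonzero, and the assertion is clear if they have the same direction. Suppose that they have opposite directions, and take $F(x)=\{x\}$ on the line $a+\mathbb Rd_1$. Then $a\in\operatorname{ri}F(\Omega)$, so (2.2) gives $a\in\operatorname{ri}\Omega$, a contradiction.

Suppose now that $d_1,d_2$ are linearly independent. For $\delta>0$, define
$$F(a+s_1d_1+s_2d_2)=\{s_1-s_2\},\qquad s_1,s_2\in[0,\delta].$$
The plane containing $\operatorname{dom}F$ lies in $\operatorname{aff}\Omega$, and $a+s_1d_1\in\operatorname{ri}\Omega$ for small $s_1>0$. Hence $\operatorname{ri}(\operatorname{dom}F)$ meets $\operatorname{ri}\Omega$. The points $a$, $a+sd_1$, and $a+sd_2$ with small $s>0$ show that $0\in\operatorname{ri}F(\Omega)$. By (2.2), $a+s(d_1+d_2)\in\operatorname{ri}\Omega$ for some $s\in(0,\delta)$. Since $\delta$ is arbitrary, $d_1+d_2\in K_a$.

(b) Assume (P2). Then $\Omega\in\mathcal S_{\mathcal F}$ for the cofinite filter, and this class obeys (S). If $L$ meets $\Omega$ stably, then $L$ contains a point $a\in\Omega$. By (P2), $L\cap\widehat\Omega\subset\overline{L\cap\Omega}$. The set $L\cap\widehat\Omega$ is nonempty by Lemma 3.2(a), and hence dense in $L\cap\operatorname{co}\Omega$. This gives Theorem 6.3(b).

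Conversely, assume that $\Omega$ satisfies Theorem 6.3(b) or belongs to an admissible class obeying (S). In both cases (2.3) holds. Take $a\in\Omega$ and $b\in\widehat\Omega$ with $a\ne b$, and let $\Lambda$ be the line through them. By semialgebraicity, it suffices to prove that
$$[a,b]\subset\overline{\Lambda\cap\Omega}.\tag{7.1}$$
Choose $u\in\operatorname{ri}\Omega$. By (2.3) we may assume that $u\notin\Lambda$. Let $M$ be the plane of the points
$$x(\tau,s)=a+\tau(b-a)+s(u-a).$$

Fix $\eta\in(0,1)$. Since $x(\eta/2,0)\in\widehat\Omega$, there are an open interval $I\subset(0,\eta)$ and $\varepsilon\in(0,1)$ such that $x(\tau,s)\in\widehat\Omega$ for $\tau\in I$ and $|s|<\varepsilon$. By (2.3), $\Omega$ is dense in this parallelogram. The semialgebraic set
$$\{s\in(-\varepsilon,\varepsilon)\mid x(\tau,s)\notin\Omega\text{ for all }\tau\in I\}$$
thus contains no interval, and so it is finite. Shrinking $\varepsilon$ and using $x(0,0)=a\in\Omega$, we obtain the following:
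$$\text{for each }s\in(-\varepsilon,\varepsilon)\text{ there is }\tau\in[0,\eta]\text{ with }x(\tau,s)\in\Omega.\tag{7.2}$$
In particular, $\Lambda$ meets $\Omega$ stably. This proves (7.1) under Theorem 6.3(b).

If $\Omega$ belongs to an admissible class obeying (S), then so does
$$\Omega_\eta=(\Omega\cap M)+[-2\eta,2\eta](b-a).$$
By (7.2), $a\in\operatorname{ri}\Omega_\eta$. Also $b\in\operatorname{co}\Omega_\eta$, because $\Omega\cap M$ is dense in a neighborhood of $b$ in $M$. Lemma 2.4(b), applied to $\Omega_\eta$, gives $[a,b]\subset\overline{\Lambda\cap\Omega_\eta}$. Thus every point of $[a,b]$ is within distance $2\eta\|b-a\|$ of $\overline{\Lambda\cap\Omega}$. Letting $\eta\downarrow0$ proves (7.1).

(c) Under (P3), $\Omega$ belongs to $\mathcal R_{\mathcal F}\cap\mathcal S_{\mathcal F}$ for the cofinite filter. This class is admissible and obeys both rules, so $\Omega$ is densely convex by Theorem 4.1.

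Conversely, let $\Omega$ be densely convex. By (a), some point $u=x_t$ lies in $\operatorname{ri}\Omega$. By (D1), $\operatorname{ri}\Omega$ is dense in $[u,a]$ and in $[u,b]$. Semialgebraicity then gives (P3). $\square$

The next theorem shows that both rules are needed for the existence of a largest class in Theorem 4.1.

**Theorem 7.3.** *There is no largest admissible class obeying* (R), *and there is no largest admissible class obeying* (S).

**Proof.** For each rule, we give two subsets of $\mathbb R$ that belong to such classes but never to a common one.

For (R), put $c_k=2^{-k^2}$, $I_k=(c_{k+1},c_k)$, and $t_k=\sqrt{c_kc_{k+1}}$ for $k\ge1$. Define
$$\Omega_1=\{0\}\cup(1,2)\cup\bigcup_{k\text{ odd}}I_k,\qquad\Omega_2=\{0\}\cup(1,2)\cup\bigcup_{k\text{ even}}I_k.$$
Let $\mathcal F_1$ and $\mathcal F_2$ be the filters generated by the tails of $(t_k)_{k\text{ odd}}$ and $(t_k)_{k\text{ even}}$. Since $c_k/c_{k+1}\to\infty$, each $b\in\widehat\Omega_i=(0,2)$ satisfies $t_kb\in I_k$ for all large $k$. All nonzero points of $\Omega_i$ are interior points. Hence $\Omega_i\in\mathcal R_{\mathcal F_i}$.

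The pair is qualified, and $\Omega_1\cap\Omega_2=\{0\}\cup(1,2)$ violates (P1). By Theorem 7.2(a), no admissible class obeying (R) contains both sets.

For (S), choose a meager set $Z\subset(0,1)$ of Lebesgue measure one [8, Theorem 1.6], and define
$$\Omega_1=(-1,0)\cup Z,\qquad\Omega_2=(-1,0)\cup\big((0,1)\setminus Z\big).$$
Then $\Omega_1\in\mathcal S_{\mathcal F}$ for the filter of sets of full measure, and $\Omega_2\in\mathcal S_{\mathcal F}$ for the filter of comeager sets. Both classes obey (S) by Proposition 7.1. The pair is qualified, but
$$\sigma_{\Omega_1\cap\Omega_2}(1)=0<1=(\sigma_{\Omega_1}\square\,\sigma_{\Omega_2})(1).$$
Hence no admissible class obeying (S) contains both sets. $\square$

We close with examples showing that the two rules are independent even for semialgebraic sets.

**Example 7.4.** (a) The slit plane $\Theta=\mathbb R^2\setminus\big((-\infty,0]\times\{0\}\big)$ is open, so it satisfies (P1) and the image formula. A segment with both endpoints in $\Theta$ has at most one point outside $\Theta$. Thus $\Theta$ is self segment-dense in the sense of [9] and essentially convex in the sense of [3].

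Nevertheless, (P2) fails. For $\phi(x)=x_1$ and $G(x)=\{x_2\}$, condition (6.1) holds, while $\mathcal V=0$ and $\mathcal V_d=-\infty$.

(b) The set $\mathbb R^2\setminus\{x\mid\|x\|=1,\ x_2>0\}$ satisfies (P2), so the Lagrange duality theorem holds on it. It violates (P1) for $a=b=(1,0)$, so the image formula fails.

(c) The punctured plane satisfies (P3) and is not nearly convex. For further properties of nearly convex sets against which these examples can be compared, see [5, 12].
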